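# Sharp Transient Bounds for the ODE Model of Asynchronous Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Asynchronous Q-learning and its smooth variants are studied through the ODE $\dot x=D(F(x)-x)$, where the diagonal matrix $D$ holds the sampling rates $d_i$. If $F$ is an $\alpha$-contraction in the $p$-norm, then the $p$-norm with weights $1/d_i$ is a Lyapunov function. Returning to the original norm costs a factor $\kappa^{1/p}$, where $\kappa=d_{\max}/d_{\min}$. We ask whether this cost is real. For the distance to the fixed point, it is not. The worst overshoot over all dimensions, rates and nonlinear contractions has order $(1-\alpha)^{-1/p}\log\frac1{1-\alpha}$ as $\alpha\to1$ for $1<p<\infty$, and equals $1/(1-\alpha)$ for $p=1$. For the distance between two solutions, part of the cost is real. The worst amplification is $\kappa^{\theta+o(1)}$, and we determine $\theta$, in closed form when $p=2$. We also remove $\kappa$ from last-iterate bounds for the stochastic recursion, including smooth Q-learning.

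**Index Terms**—Q-learning, asynchronous iteration, contraction, overshoot, stochastic approximation

## I. INTRODUCTION

The ordinary differential equation (ODE) method deduces convergence of a learning algorithm from stability of its mean dynamics [3]. When coordinate $i$ is updated at rate $d_i>0$, these dynamics are

$$\dot x_t=D(F(x_t)-x_t),\qquad D=\operatorname{diag}(d_1,\dots,d_n).\tag{1}$$

Borkar and Soumyanath [4] used $p$-norms as Lyapunov functions for $D=I$. Lee [1] handled general $D$ by inserting the weights $1/d_i$, and thereby covered asynchronous Q-learning and its smooth variants. For an $\alpha$-contraction in the $p$-norm with fixed point $x^*$, the argument gives

$$\|x_t-x^*\|_p\le\kappa^{1/p}e^{-(1-\alpha)d_{\min}t}\|x_0-x^*\|_p,\qquad \kappa=\frac{d_{\max}}{d_{\min}}.\tag{2}$$

The same bound holds for the difference of two solutions. Since stationary probabilities can be exponentially small in the number of states, (2) permits a very large transient. Can uneven sampling really produce such a transient, or does the factor come only from the choice of Lyapunov function?

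The closest earlier results depend on the rates in a similar way. The revised version [2] of [1] keeps the weights $1/d_i$. Combettes and Pesquet [6, Corollary 3.2] use them for random block-coordinate iterations in Hilbert space and obtain a mean-square bound with prefactor $\kappa$. Their result also allows time-varying operators. Chen et al. [7] prove contraction of asynchronous evaluation operators in weighted $p$-norms whose weights depend on the sampling distribution; see [8] for a recent account of Lyapunov methods. For linear iterations, transients can be bounded through resolvents [9] or computed for triangular couplings [10]. We know of no bound for nonlinear $F$ and $1<p<\infty$ that is uniform in both $D$ and $n$.

Our contributions are the following.

1) Theorem 1 replaces $\kappa^{1/p}$ in (2) by a constant that depends only on $\alpha$ and $p$, at the same decay rate. The constant is optimal up to a factor depending only on $p$.

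2) Theorem 2 finds the exact power of $\kappa$ by which two solutions can separate. Its proof shows that no argument valid for time-varying contractions, such as a common Lyapunov function for a switching model [5], can give Theorem 1.

3) Theorem 3 removes $\kappa$ for the stochastic recursion with a constant step-size. Corollary 1 gives a last-iterate bound for Q-learning and its smooth variants that does not involve the probability of the rarest state.

Several tools are borrowed. Comparing averages over dyadic windows goes back to Campanato [11], and a related device gives last-iterate bounds in [12]. Gaining integrability by a small change of weight follows Meyers [13] and weighted maximal regularity [14]. Hilbert transforms were used to produce transient growth in [15], and our averaging over delays is Calderón's transference idea [16].

## II. PRELIMINARIES

### A. Notation

Fix $p\in[1,\infty)$, its conjugate exponent $q$, and $\alpha\in(0,1)$. We write

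$$\|x\|^p=\sum_i|x_i|^p,\qquad \|x\|_w^p=\sum_i\frac{|x_i|^p}{d_i},\qquad \varepsilon=1-\alpha^p.$$

Note that $1-\alpha\le\varepsilon\le p(1-\alpha)$. An $\alpha$-contraction is a map $F:\mathbb R^n\to\mathbb R^n$ with $\|F(x)-F(y)\|\le\alpha\|x-y\|$ for all $x,y$. In proofs, its fixed point is translated to $0$.

### B. Overshoot and sensitivity

For solutions $x_t,x_t'$ of (1), define

$$\Omega_p(\alpha)=\sup\frac{\|x_t-x^*\|}{\|x_0-x^*\|},\qquad S_p(\alpha,\kappa)=\sup\frac{\|x_t-x_t'\|}{\|x_0-x_0'\|}.$$

Both suprema range over all dimensions, $\alpha$-contractions, times $t\ge0$ and initial states with nonzero denominator. The first allows every positive diagonal $D$. The second requires $d_{\max}/d_{\min}\le\kappa$.

### C. Basic lemmas

The first lemma is the Lyapunov computation of [1].

**Lemma 1.** *Let $y$ be locally Lipschitz with $\dot y=D(v-y)$ almost everywhere. Then, almost everywhere,*

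$$\tfrac d{dt}|y_i|^p\le d_i(|v_i|^p-|y_i|^p).\tag{3}$$

*If also $\|v\|\le\alpha\|y\|$, then*

$$\tfrac d{dt}\|y\|_w^p\le-p(1-\alpha)\|y\|^p\le-p(1-\alpha)d_{\min}\|y\|_w^p.\tag{4}$$

*Proof.* We have $\frac d{dt}|y_i|^p\le pd_i(|y_i|^{p-1}|v_i|-|y_i|^p)$. Young's inequality gives (3). Dividing by $d_i$, summing and using Hölder's inequality gives (4). ∎

For a solution of (1), inequality (4) applies to $y_t=x_t$ and to $y_t=x_{t+\tau}-x_t$. It also applies to $y_t=\dot x_t$, because $u_t=F(x_t)$ is locally Lipschitz and $\|\dot u_t\|\le\alpha\|\dot x_t\|$ almost everywhere.

**Remark 1.** The example $F(x)=\alpha x$ shows that the rate $(1-\alpha)d_{\min}$ is optimal. The larger rate printed in [1, Theorem 1] therefore needs correction, and [2] uses $d_{\min}$.

The next lemma uses the weight $1/d_i$ only on coordinates that are fast relative to a horizon $\tau$. It serves in both continuous and discrete time.

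**Lemma 2.** *Let $\tau>0$, $a\in[0,1)$ and $b\ge0$. Suppose that nonnegative numbers $m_i^0,m_i^1,M_i,U_i$ satisfy*

$$m_i^1-m_i^0\le d_i(U_i-M_i),\qquad M_i\le\tau(m_i^0+d_iU_i),\qquad \sum_iU_i\le a\sum_iM_i+b\tau.$$

*Put $L=\{i:d_i\tau\le1/2\}$ and $\phi_i=\min\{2,3/(1+d_i\tau)\}$. Then*

$$(1-a)\sum_iM_i+\frac12\sum_{i\in L}U_i+\sum_{i\notin L}\frac{m_i^1}{d_i}\le\tau\Big(b+\sum_i\phi_im_i^0\Big).$$

*Proof.* For $i\in L$, the second hypothesis gives $U_i-M_i\ge U_i/2-\tau\phi_im_i^0$. For $i\notin L$ we have $1/d_i\le\tau\phi_i$, so the first gives $U_i-M_i\ge m_i^1/d_i-\tau\phi_im_i^0$. Sum over $i$ and use the third hypothesis. ∎

We also need three classical results.

**Lemma 3.**

1) *(M. Riesz [17]) For $1<p<\infty$, the $N\times N$ matrix with $H_{ij}=1/(i-j)$ for $i\ne j$ and $H_{ii}=0$ has $p$-norm at most a constant $R_p$ independent of $N$.*

2) *(Stein–Weiss [18]) If a positive linear operator has norm $k_j$ on $L^p(\omega_j\,dr)$ for $j=0,1$, then its norm on $L^p(\omega_0^{1-s}\omega_1^s\,dr)$ is at most $k_0^{1-s}k_1^s$ for $0<s<1$.*

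3) *(Marcinkiewicz–Zygmund [19]) For $p\ge2$, independent centered random variables satisfy $\|\sum_l\zeta_l\|_{L^p}^2\le C_p\sum_l\|\zeta_l\|_{L^p}^2$.*

## III. TRANSIENTS OF NONLINEAR ODE MODELS UNDER CONTRACTION

### A. Distance to the fixed point

We first bound the error, and its change under a time shift, in an averaged sense.

**Lemma 4.** *Let $F$ be an $\alpha$-contraction with $F(0)=0$. For every $\tau>0$, solutions of (1) satisfy*

$$\frac1\tau\int_0^\tau\|x_t\|^pdt\le\frac3{1-\alpha}\sum_i\frac{|x_{0,i}|^p}{1+d_i\tau},\tag{5}$$

$$\frac1\tau\int_0^\infty\|x_{t+\tau}-x_t\|^pdt\le\frac{6^p}{1-\alpha}\|x_0\|^p.\tag{6}$$

*Proof.* Put $u=F(x)$ and

$$m_i^0=|x_{0,i}|^p,\quad m_i^1=|x_{\tau,i}|^p,\quad M_i=\int_0^\tau|x_{t,i}|^pdt,\quad U_i=\int_0^\tau|u_{t,i}|^pdt.$$

By (3), Lemma 2 applies with $a=\alpha^p$ and $b=0$. This gives (5).

For $i\in L$, apply (3) to $y=x-x_0$ and $v=u-x_0$. For $i\notin L$, use the triangle inequality and $1/d_i\le2\tau$. We obtain

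$$\frac{|x_{\tau,i}-x_{0,i}|^p}{d_i}\le2^{p-1}\begin{cases}U_i+\tau m_i^0,&i\in L,\\ m_i^1/d_i+2\tau m_i^0,&i\notin L.\end{cases}\tag{7}$$

Summing and using Lemma 2 with $\phi_i\le2$ gives

$$\|x_\tau-x_0\|_w^p\le2^{p-1}(4+2)\tau\|x_0\|^p\le6^p\tau\|x_0\|^p.$$

Integrating (4) for $y_t=x_{t+\tau}-x_t$ now proves (6). ∎

**Theorem 1.** *We have $\Omega_1(\alpha)=1/(1-\alpha)$. For $1<p<\infty$, there is $c_p>0$ such that, for all $\alpha\in(0,1)$,*

$$c_p\,\frac{\log_2\frac4{1-\alpha}}{(1-\alpha)^{1/p}}\le\Omega_p(\alpha)\le15q\,\frac{\log_2\frac4{1-\alpha}}{(1-\alpha)^{1/p}}.\tag{8}$$

*Moreover, for $1\le p<\infty$, every $\alpha$-contraction $F$ and every $D$, solutions of (1) satisfy*

$$\|x_t-x^*\|\le e\,\Omega_p(\alpha)\,e^{-(1-\alpha)d_{\min}t}\|x_0-x^*\|.\tag{9}$$

*Proof.* **Step 1: upper bound for $p>1$.** Let $x_0\ne0$ and $M=\sup_t\|x_t\|$, which is finite by (4). Fix $T>0$ and put

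$$A(\tau)=\frac1\tau\int_{T-\tau}^T\|x_t\|dt,\qquad B=3(1-\alpha)^{-1/p}\|x_0\|.$$

By (5) and Jensen's inequality, $A(T)\le B$. For $2\tau\le T$, (6) gives

$$A(\tau)-A(2\tau)=\frac1{2\tau}\int_{T-2\tau}^{T-\tau}(\|x_{t+\tau}\|-\|x_t\|)\,dt\le B.$$

Hence $A(2^{-J}T)\le(J+1)B$ for every integer $J\ge0$.

We next show that a number of scales independent of $D$ suffices. Put $E_t=\|\dot x_t\|_w^p$. By (1),

$$E_t=\sum_i|\dot x_{t,i}|^{p-1}|F_i(x_t)-x_{t,i}|\le2M\|\dot x_t\|^{p-1}.$$

Thus (4) gives $\dot E\le-p(1-\alpha)(E/(2M))^q$. While $E>0$, the derivative of $E^{-1/(p-1)}$ is therefore at least $(1-\alpha)(2M)^{-q}$. It follows that $E_t\le(2M)^p((1-\alpha)t)^{1-p}$. Integrating (4) from $T/2$ yields

$$\Big(\int_{T/2}^\infty\|\dot x_t\|^pdt\Big)^{1/p}\le\frac{2M}{1-\alpha}\Big(\frac2T\Big)^{1/q}.$$

By Hölder's inequality, for $J\ge1$,

$$\|x_T\|\le A(2^{-J}T)+\frac{2M}{1-\alpha}\,2^{-(J-1)/q}.$$

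Choose $J=1+\lceil q\log_2\frac4{1-\alpha}\rceil$, so that the last term is at most $M/2$. Taking the supremum over $T$ gives $M\le2(J+1)B$. Since $J+1\le\frac52q\log_2\frac4{1-\alpha}$, the upper bound in (8) follows.

**Step 2: lower bound for $p>1$.** We build a linear system with three rates. A slow coordinate supplies a step signal, delay lines form its Hilbert transform, and a fast coordinate amplifies the resulting peak.

Let $\alpha\ge1/2$, $N=\lfloor1/(1-\alpha)\rfloor$ and $\rho>0$. The coordinates are:

- $\psi$, with rate $\rho$;
- $y_{j,l}$ for $1\le l\le j\le N$, with rate $1$;
- $z_{i,l}$ for $1\le i\le N$ and $1\le l\le N+1-i$, with rate $1$;
- $v$, with rate $1/\rho$.

Set $\zeta=N^{-1/q}\sum_i\alpha^{i-1}z_{i,N+1-i}$. Let $F=\alpha W$, where $W$ has components

$$\begin{aligned}
W_\psi&=0,& W_v&=\alpha^{p-1}v+\varepsilon^{1/q}\zeta,\\
W_{y_{j,1}}&=N^{-1/p}\alpha^{N-j}\psi,& W_{y_{j,l}}&=y_{j,l-1}\quad(l\ge2),\\
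W_{z_{i,1}}&=R_p^{-1}\textstyle\sum_jH_{ij}y_{j,j},& W_{z_{i,l}}&=z_{i,l-1}\quad(l\ge2).
\end{aligned}$$

These blocks read disjoint sets of coordinates, and each is nonexpansive. For the $H$ block this is Lemma 3. For $W_v$ it follows from Hölder's inequality and $\alpha^{(p-1)q}+\varepsilon=1$. Hence $F$ is an $\alpha$-contraction.

Start from $\psi=1$ with all other coordinates zero, and let $\rho\to0$. Then $\psi\to1$ uniformly on bounded intervals. A chain of $\ell$ equations of rate one has step response $\Pr(\Pi\ge\ell)$ at time $t$, where $\Pi$ is Poisson with mean $t$. The path to $\zeta$ through the chains $y_j$ and $z_i$ has length $N+1-(i-j)$ and gain $\alpha^{2N}H_{ij}/(NR_p)$. Pairing $i-j=k$ with $i-j=-k$, we find in the limit that

$$\zeta_t=\frac{\alpha^{2N}}{R_p}\sum_{k=1}^{N-1}\frac{1-k/N}{k}\Pr(N+1-k\le\Pi<N+1+k).$$

Take $t=N+1$. By Chebyshev's inequality, the probability is at least $1/2$ when $k\ge2\sqrt N$. Keeping the terms $2\sqrt N\le k\le N/2$ and using $\alpha^{2N}\ge1/16$ gives

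$$\zeta_{N+1}\ge\frac{\ln(\sqrt N/6)}{64R_p}.$$

Finally, $\rho\dot v=-\varepsilon v+\alpha\varepsilon^{1/q}\zeta$, so $v_{N+1}\to\alpha\varepsilon^{-1/p}\zeta_{N+1}$. Since $\varepsilon\le p(1-\alpha)$, this proves the lower bound for $\alpha$ near $1$. For the remaining $\alpha$, use $\Omega_p\ge1$ and decrease $c_p$.

**Step 3: $p=1$.** Applying (4) to $\dot x$ gives

$$(1-\alpha)\int_0^\infty\|\dot x_t\|dt\le\|F(x_0)-x_0\|\le(1+\alpha)\|x_0\|.$$

Since the solution tends to $0$, we get $2\|x_t\|\le\|x_0\|+\int_0^\infty\|\dot x_s\|ds\le2\|x_0\|/(1-\alpha)$. For sharpness, take $F(\psi,v)=(0,\alpha(\psi+v))$, rates $(\rho,1/\rho)$ and initial state $(1,0)$. As $\rho\to0$, the state at time one tends to $(1,\alpha/(1-\alpha))$.

**Step 4: decay.** Put $\tau=1/((1-\alpha)d_{\min})$. For $t\le\tau$, (9) follows from the definition of $\Omega_p$. For $t>\tau$, (4) gives

$$\frac1\tau\int_{t-\tau}^t\|x_s\|^pds\le d_{\min}\|x_{t-\tau}\|_w^p\le e^{-p(t-\tau)/\tau}\|x_0\|^p.$$

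Some $s\le t$ therefore has $\|x_s\|\le e^{1-t/\tau}\|x_0\|$. Restarting at $s$ gives $\|x_t\|\le\Omega_p(\alpha)\|x_s\|$. ∎

### B. Distance between two solutions

For affine $F$, Theorem 1 also bounds the difference of two solutions. For nonlinear $F$, that difference is governed by the scalar operator

$$(Ku)(r)=\int_r^\infty e^{r-s}u(s)\,ds,\qquad (Ku)'=Ku-u.$$

For $0<\theta\le1/p$, let $k_p(\theta)$ be the norm of $K$ on $L^p((0,\infty),r^{p\theta-1}dr)$. Define

$$\theta_p(\alpha)=\inf\{\theta\in(0,1/p]:\alpha k_p(\theta)<1\}.$$

**Lemma 5.** *We have $0<\theta_p(\alpha)\le\alpha^p/p$, and $\alpha k_p(\theta)>1$ whenever $0<\theta<\theta_p(\alpha)$. Moreover,*

$$\theta_2(\alpha)=\frac{1-\sqrt{1-\alpha^2}}{2\,(1+\sqrt{1-\alpha^2})}.\tag{10}$$

*Proof.* Jensen's inequality gives $|Ku|^p\le K|u|^p$. Chebyshev's inequality for oppositely monotone functions gives

$$\int_0^se^{r-s}r^{p\theta-1}dr\le\frac1s\int_0^sr^{p\theta-1}dr=\frac{s^{p\theta-1}}{p\theta}.$$

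By Fubini's theorem, $k_p(\theta)^p\le1/(p\theta)$, so $\theta_p\le\alpha^p/p$. Testing with the indicator of $[1,2]$ shows that $k_p(\theta)\to\infty$ as $\theta\to0$, so $\theta_p>0$.

If $\theta<\theta'<\theta_p$, then Lemma 3 and $k_p(1/p)\le1$ give $1/\alpha\le k_p(\theta')\le k_p(\theta)^{1-s}$ for some $s\in(0,1)$. Hence $k_p(\theta)>1/\alpha$.

For $p=2$, write $2\theta=(1-\nu)/(1+\nu)$ with $0<\nu<1$, and set

$$z(r)=\frac{(1+\nu)^2r}{1+(1+\nu)r}.$$

Substitution shows that $z'+(2\theta-1)z/r+2z-z^2=1-\nu^2$. For $f=Ku$, it follows that

$$r^{2\theta-1}\big(u^2-(1-\nu^2)f^2\big)+\big(r^{2\theta-1}zf^2\big)'=r^{2\theta-1}(u-zf)^2.$$

Integrating for continuous compactly supported $u$ gives $k_2(\theta)\le(1-\nu^2)^{-1/2}$. Equality is attained by $u=(1+\nu)^2re^{-\nu r}$, for which $f=(1+(1+\nu)r)e^{-\nu r}$ and $u=zf$. This proves (10). ∎

**Theorem 2.** *For $1\le p<\infty$ and $0<\alpha<1$,*

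$$\lim_{\kappa\to\infty}\frac{\ln S_p(\alpha,\kappa)}{\ln\kappa}=\theta_p(\alpha).$$

For example, $p=2$ and $\alpha=0.8$ give the exponent $1/8$, whereas (2) gives $1/2$.

*Proof.* **Upper bound.** Rescale time so that $1\le d_i\le\kappa$. Fix $\theta$ with $\alpha k_p(\theta)<1$, and let $C$ denote constants depending only on $p,\alpha,\theta$. Put $y=x-x'$ and $v=F(x)-F(x')$. For $0\le s\le T\le1$,

$$y_{T-s,i}=e^{-d_i(T-s)}y_{0,i}+\int_s^Td_ie^{-d_i(r-s)}v_{T-r,i}\,dr.\tag{11}$$

Write $[y]^p=\int_0^T\|y_{T-s}\|^ps^{p\theta-1}ds$. The integral operator in (11) is a truncated dilate of $K$, so its norm is at most $k_p(\theta)$. Thus

$$[y]\le(p\theta)^{-1/p}\|y_0\|+\alpha k_p(\theta)[y],$$

and $[v]\le[y]\le C\|y_0\|$. At $s=0$, Hölder's inequality in (11) gives $|y_{T,i}|\le|y_{0,i}|+Cd_i^\theta[v_i]$. Therefore $\|y_T\|\le C\kappa^\theta\|y_0\|$.

If $T>1$, then (4) provides $s\in[T-1,T]$ with $\|y_s\|^p\le\|y_0\|^p/(1-\alpha)$. Restarting at $s$ gives the same bound.

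**Lower bound.** Fix $0<\theta<\theta_p$. By Lemma 5 and density, there are $\alpha'<\alpha$, $T>0$ and a Lipschitz function $u$ with compact support in some $(0,R)$ such that $f=Ku$ satisfies

$$\int_0^\infty|u|^pr^{p\theta-1}dr<(\alpha')^p\int_T^\infty|f|^pr^{p\theta-1}dr.\tag{12}$$

Let $\kappa>\max\{1,R/T\}$ and $t_1=T-R/\kappa$. For $1\le j\le m$ and $0\le t\le t_1$, put

$$d_j=\kappa^{j/m},\qquad y_{t,j}=d_j^\theta f(d_j(T-t)),\qquad v_{t,j}=d_j^\theta u(d_j(T-t)).$$

Then $\dot y=D(v-y)$. With $s=T-t$, Riemann sums give

$$\frac{\ln\kappa}{m}\|y_t\|^p\longrightarrow s^{-p\theta}\int_s^{\kappa s}|f|^pr^{p\theta-1}dr\qquad(m\to\infty),$$

uniformly in $t$, and likewise for $v$ and $u$. The upper limit can be replaced by $\infty$, since $f$ and $u$ vanish beyond $R\le\kappa s$. For large $m$, (12) therefore gives $\|v_t\|<\alpha'\|y_t\|$ on $[0,t_1]$, and

$$\|y_{t_1}\|\ge\tfrac12(\kappa T/R)^\theta\|y_0\|.\tag{13}$$

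It remains to realize $y$ as a difference of solutions. Define

$$\Gamma_t(x)=v_t\min\{1,\|x\|/\|y_t\|\}.$$

This map is $\alpha'$-Lipschitz in $x$, and it is Lipschitz in $t\in[0,t_1]$ uniformly in $x$. Add a clock coordinate $c$ with rate one. Let $t(c)=\ln(\Lambda/c)$ on $[\Lambda e^{-t_1},\Lambda]$, extended by constants outside this interval. Its Lipschitz constant is $e^{t_1}/\Lambda$. For large $\Lambda$, the map $F(c,x)=(0,\Gamma_{t(c)}(x))$ is therefore an $\alpha$-contraction. Both $(\Lambda e^{-t},0)$ and $(\Lambda e^{-t},y_t)$ solve (1) on $[0,t_1]$. Since $T$ and $R$ do not depend on $\kappa$, (13) finishes the proof. ∎

**Remark 2.** The maps $\Gamma_t$ are contractions with the common fixed point $0$. By (13), Theorem 1 fails for time-varying contractions, for every $\alpha>0$.

## IV. LAST-ITERATE BOUNDS FOR Q-LEARNING AND ITS SMOOTH VARIANTS

### A. The asynchronous stochastic recursion

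For a constant step-size $\eta\in(0,1]$, consider

$$X_{k+1,i}=X_{k,i}+\eta\,\mathbf 1\{i\in I_k\}\big(G_i(X_k,\xi_k)-X_{k,i}\big).\tag{14}$$

**Assumption 1.** The random sets $(I_k)$ and samples $(\xi_k)$ are mutually independent i.i.d. sequences, with $\Pr(i\in I_k)=d_i>0$. The map $G$ is measurable, $\mathbb E\|G(0,\xi)\|^p<\infty$, and

$$\mathbb E\|G(x,\xi)-G(y,\xi)\|^p\le\alpha^p\|x-y\|^p\qquad\text{for all }x,y.$$

Let $x^*$ be the fixed point of the contraction $F=\mathbb EG(\cdot,\xi)$, and put $\sigma^p=\mathbb E\|G(x^*,\xi)-x^*\|^p$. For random vectors, write $|||Y|||^p=\mathbb E\|Y\|^p$ and $|||Y|||_w^p=\mathbb E\|Y\|_w^p$.

We say that $Y$ is *driven by* $V$ if it obeys (14) with $V_k$ in place of $G(X_k,\xi_k)$, and $(Y_k,V_k)$ is independent of the current update set. Convexity then gives

$$\mathbb E|Y_{k+1,i}|^p\le(1-\eta d_i)\mathbb E|Y_{k,i}|^p+\eta d_i\mathbb E|V_{k,i}|^p.\tag{15}$$

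The following lemma takes the place of the derivative estimate in Theorem 1.

**Lemma 6.** *Let $\Delta$ be driven by $V$, with $|||\Delta_0|||<\infty$ and $|||V_k|||\le\alpha|||\Delta_k|||$ for all $k$. Put $\beta=\varepsilon/2$. For integers $1\le\ell\le N$,*

$$\sum_{k=N-\ell}^{N-1}|||\Delta_k|||^p\le\frac1{\beta\eta}\Big(\frac\ell N\Big)^\beta|||\Delta_0|||_w^p.$$

*Proof.* Bernoulli's inequality gives $(1-\beta)r^{-\beta}\le r(r+1)^{-\beta}-(r-1)r^{-\beta}$. Summing over $r$, we get

$$\frac1m\sum_{r=1}^mr^{-\beta}\le\frac{(m+1)^{-\beta}}{1-\beta}.$$

Put $\omega_k=(N-k)^{-\beta}$, which increases in $k$. For $\delta\in(0,1]$ and $-1\le j<N$, Chebyshev's sum inequality now yields

$$\sum_{k=j+1}^{N-1}\delta(1-\delta)^{k-j-1}\omega_k\le\frac{\omega_j}{1-\beta}.$$

Iterate (15), multiply by $\omega_k$, and sum over $0\le k<N$ and $i$. Using the last inequality with $\delta=\eta d_i$, and with $j=-1$ for the initial term, we obtain

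$$(1-\beta)\sum_{k<N}\omega_k|||\Delta_k|||^p\le\frac{N^{-\beta}}\eta|||\Delta_0|||_w^p+\alpha^p\sum_{k<N}\omega_k|||\Delta_k|||^p.$$

The claim follows because $1-\beta-\alpha^p=\beta$ and $\omega_k\ge\ell^{-\beta}$ for $k\ge N-\ell$. ∎

**Theorem 3.** *Let Assumption 1 hold, with $p\ge2$, or with $p\ge1$ and $\sigma=0$. There is a constant $C$, depending only on $p$ and $\alpha$, such that for every deterministic $X_0$ and every $k\ge0$,*

$$\mathbb E\|X_k-x^*\|^p\le C\min\Big\{(1-\varepsilon\eta d_{\min})^k\|X_0-x^*\|^p,\ \sum_i\frac{|X_{0,i}-x_i^*|^p}{1+\eta d_ik}\Big\}+C\eta^{p/2}\sigma^p.\tag{16}$$

For $p=2$ and a fixed deterministic operator, this has the rate of [6, Corollary 3.2] without its prefactor $\kappa$.

*Proof.* Take $x^*=0$, and let $C$ denote constants depending only on $p$ and $\alpha$. We first prove

$$\sup_k|||X_k|||\le CB,\qquad B=|||X_0|||+\sqrt\eta\,\sigma,\tag{17}$$

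for any random $X_0$ that has a finite $p$th moment and is independent of the samples.

**Step 1: noise.** Let $Z$ be driven by $G(0,\xi_k)$, with $Z_0=0$. If $\sigma=0$, then $Z=0$. Otherwise, condition on the update sets, and suppose that coordinate $i$ is updated $m$ times before time $k$. Then $Z_{k,i}$ is a sum of independent centered copies of $G_i(0,\xi)$, with coefficients $\eta(1-\eta)^l$ for $0\le l<m$. The squared coefficients sum to at most $\eta\min\{1,\eta m\}$. By Lemma 3, the conditional $p$th moment is at most

$$C\eta^{p/2}\min\{1,\eta m\}\,\mathbb E|G_i(0,\xi)|^p.$$

Since $\mathbb Em=d_ik$, we get $|||Z_k|||\le CB$ and $|||Z_k|||_w^p\le C\eta kB^p$.

**Step 2: averaged bounds.** The process $Y=X-Z$ is driven by $V_k=G(X_k,\xi_k)-G(0,\xi_k)$. With $a=(1+\alpha^p)/2$,

$$|||V_k|||^p\le\alpha^p|||Y_k+Z_k|||^p\le a|||Y_k|||^p+CB^p.$$

Fix $\ell\ge1$. By (15), Lemma 2 applies with $\tau=\eta\ell$, $b=CB^p$ and

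$$m_i^0=\mathbb E|Y_{0,i}|^p,\quad m_i^1=\mathbb E|Y_{\ell,i}|^p,\quad M_i=\eta\sum_{k<\ell}\mathbb E|Y_{k,i}|^p,\quad U_i=\eta\sum_{k<\ell}\mathbb E|V_{k,i}|^p.$$

Since $Y-Y_0$ is driven by $V-Y_0$, the right side of (7) also bounds $\mathbb E|Y_{\ell,i}-Y_{0,i}|^p/d_i$. Combining these facts with Step 1 gives

$$\frac1\ell\sum_{k<\ell}|||X_k|||^p\le CB^p,\qquad |||X_\ell-X_0|||_w^p\le C\eta\ell B^p.\tag{18}$$

**Step 3: time shifts.** Let $\tilde X$ start from $X_0$ and use $(I_{\ell+k},\xi_{\ell+k})$ at step $k$. Then $\tilde X_k$ has the law of $X_k$. The difference $\Delta_k=X_{k+\ell}-\tilde X_k$ satisfies the hypotheses of Lemma 6, with $\Delta_0=X_\ell-X_0$. Moreover,

$$|||X_{k+\ell}|||-|||X_k|||\le|||\Delta_k|||.$$

Fix an integer $T\ge1$ and put $A(\ell)=\ell^{-1}\sum_{k=T-\ell}^{T-1}|||X_k|||$. For $2\ell\le T$, Lemma 6 with $N=T-\ell$, together with (18) and Jensen's inequality, gives

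$$A(\ell)-A(2\ell)\le\frac1{2\ell}\sum_{k=T-2\ell}^{T-\ell-1}|||\Delta_k|||\le C(\ell/T)^{\beta/p}B.$$

Choose $J$ with $2^J\le T<2^{J+1}$. By (18), $A(2^J)\le CB$. Summing the geometric series over $\ell=1,2,4,\dots,2^{J-1}$ gives $|||X_{T-1}|||=A(1)\le CB$. This proves (17).

**Step 4: decay.** Let $X_0$ be deterministic. Let $X'$ start from $0$ and use the same samples as $X$, and now put $\Delta=X-X'$. Apply (17) to $X'$, and to $X$ restarted at time $j$. This gives

$$|||X_k|||\le C\big(|||\Delta_j|||+\sqrt\eta\,\sigma\big)\qquad\text{for all }j\le k.\tag{19}$$

For $k\ge1$, apply Lemma 2 to $\Delta$ with $a=\alpha^p$, $b=0$ and $\tau=\eta k$. It provides $j<k$ with

$$|||\Delta_j|||^p\le\frac3\varepsilon\sum_i\frac{|X_{0,i}|^p}{1+\eta d_ik}.$$

By (19), this proves the second bound in (16).

For the first bound, put $\chi=\varepsilon\eta d_{\min}$ and $\ell=\lceil1/\chi\rceil$. By (15),

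$$|||\Delta_{j+1}|||_w^p\le|||\Delta_j|||_w^p-\eta\varepsilon|||\Delta_j|||^p\le(1-\chi)|||\Delta_j|||_w^p.$$

If $k\ge\ell$, summing over $k-\ell\le j<k$ provides $j<k$ with $|||\Delta_j|||^p\le(1-\chi)^{k-\ell}\|X_0\|^p$. If $k<\ell$, this inequality holds for $j=0$. Since $(1-\chi)^{-\ell}\le(1-\varepsilon)^{-2/\varepsilon}$, (19) completes the proof. ∎

### B. The max, log-sum-exp and mellowmax operators

Consider a finite Markov decision process with transition kernel $P$, reward $r$ and discount factor $\gamma\in(0,1)$. At each step, independently draw $(s,a)$ from a positive distribution $d$, draw $s'\sim P(\cdot|s,a)$, and update

$$Q_{k+1}(s,a)=Q_k(s,a)+\eta\big[r(s,a,s')+\gamma h(Q_k(s',\cdot))-Q_k(s,a)\big].$$

Here $h$ is the max, log-sum-exp or mellowmax operator, at any temperature. Each is nonexpansive in the $\infty$-norm [1], [21]. Let $Q^*$ be the corresponding fixed point.

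We measure errors by $\|Q\|_{p,\mu}^p=\sum_{s,a}\mu(s,a)|Q(s,a)|^p$, where $\mu$ is a positive distribution. We assume a concentrability condition of the kind used by Munos [20]:

$$\sum_{s,a}\mu(s,a)P(s'|s,a)\le c\,\mu(s',a')\qquad\text{for all }(s',a').\tag{20}$$

**Corollary 1.** *Suppose that (20) holds, $p\ge2$ and $\alpha=\gamma c^{1/p}<1$. Then, for every positive sampling distribution $d$,*

$$\mathbb E\|Q_k-Q^*\|_{p,\mu}^p\le C\sum_{s,a}\frac{\mu(s,a)|Q_0(s,a)-Q^*(s,a)|^p}{1+\eta\,d(s,a)k}+C\eta^{p/2}\sigma^p.$$

*Here $C$ depends only on $p$ and $\alpha$, and $\sigma^p$ is the $p$th absolute moment of the temporal-difference error at $Q^*$ when $(s,a)\sim\mu$.*

*Proof.* Let $\xi$ contain one next state $s'$ for each pair, and set $G_{s,a}(Q,\xi)=r(s,a,s')+\gamma h(Q(s',\cdot))$. Since $|h(u)-h(v)|^p\le\sum_{a'}|u_{a'}-v_{a'}|^p$, condition (20) gives

$$\mathbb E\|G(Q,\xi)-G(Q',\xi)\|_{p,\mu}^p\le\gamma^pc\,\|Q-Q'\|_{p,\mu}^p.$$

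Multiplying coordinate $(s,a)$ by $\mu(s,a)^{1/p}$ preserves the form (14), so Theorem 3 applies. ∎

In the sampling model of [1], $d$ is the stationary state-action distribution of a behavior policy $\pi_b$. Then (20) holds with $\mu=d$ and $c=1/\min_{s,a}\pi_b(a|s)$. For any $p\ge2$ with $\gamma^pc<1$, we obtain

$$\mathbb E\|Q_k-Q^*\|_{p,d}^p\le C\Big(\frac{|\mathcal S||\mathcal A|}{\eta k}\|Q_0-Q^*\|_\infty^p+\eta^{p/2}\sigma^p\Big),$$

where $\mathcal S$ and $\mathcal A$ are the state and action sets. Neither the admissible $p$ nor $C$ depends on the stationary probabilities of the states.

## CONCLUSION

Under a fixed $p$-norm contraction, uneven sampling increases the distance to the fixed point by at most a factor depending on $\alpha$ and $p$, and we have found its order in $\alpha$. Two solutions can nevertheless separate by a power of the sampling imbalance, with exponent $\theta_p(\alpha)<1/p$. The uniform bound extends to the last iterate of the stochastic recursion. That extension assumes i.i.d. sampling and a constant step-size, and its constant is not claimed to be optimal. It does not cover the Boltzmann softmax operator, which can be expansive.
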